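\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\IB}{\mathcal{I}_\mathcal{B}}
\newcommand{\IW}{\mathcal{I}_\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\tOh}{\tilde{\mathcal{O}}}
\DeclareMathOperator{\tr}{tr}

\title{Bayesian Optimization of Nested Grey-Box Functions\\ without Separate Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a \emph{grey-box} function, built by nesting known functions and unknown functions of bounded RKHS norm. Xu, Jiang, Svetozarevic and Jones proved the regret bound $\Oh(\gamma_T\sqrt T)$ for this problem, where $\gamma_T$ is the total maximum information gain. They assume an oracle that evaluates each unknown component at an input of the learner's choice. We improve the bound to $\tOh(\sqrt{T\gamma_T})$, which is optimal up to logarithms, and we remove the oracle for every component whose kernel has a Lipschitz feature map. The learner then only runs the whole system and measures the intermediate variables with noise, so it never knows where the inner components were evaluated. The exponent of $\gamma_T$ does not depend on the depth of the nesting. For arbitrary kernels and no oracle, we show that $\tOh(\gamma_T\sqrt T)$ is still attainable, and that regret $\gamma_T^{3/4-o(1)}\sqrt T$ can be unavoidable. The condition on the kernels therefore cannot simply be dropped.
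\end{abstract}

\section{Introduction}
This paper is about optimizing an expensive system made of several stages, some known (\emph{white-box}) and some unknown (\emph{black-box}). A typical example is a plant in which a reactor feeds a separator, and a known cost is computed from the final product. The operator chooses the set points and reads the intermediate concentrations from noisy sensors.

Xu, Jiang, Svetozarevic and Jones~\cite{xu} gave a general model for such problems. Their main theorem bounds the cumulative regret of an optimistic algorithm after $T$ steps by $\Oh(\sum_iA_i\gamma_{i,T}\sqrt T)$. Here $\gamma_{i,T}$ is the maximum information gain of the $i$-th black box, and $A_i$ is determined by Lipschitz constants. Write $\gamma_T=\sum_i\gamma_{i,T}$. The theorem has two limitations.
\begin{itemize}
\item It requires each black box to be evaluated on its own, at an exactly prescribed input. In the example, the separator would have to be detached and given a feed of exactly known composition. Otherwise both its input and its output are seen only through noise.
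\item It exceeds the optimal black-box rate by a factor $\sqrt{\gamma_T}$. For a Mat\'ern kernel of smoothness $\nu$ in dimension $d$, it is sublinear only if $\nu>d/2$.
\end{itemize}
The difficulty is to remove both at once. Regression on estimated inputs is misspecified, and the general bounds for misspecified kernel regression amplify the error by $\sqrt{\gamma_T}$~\cite{bogunovic,camilleri}. Applying them stage by stage loses this factor at every level of nesting.

Our contributions are the following, where $\tOh$ hides logarithmic factors.
\begin{itemize}
\item We give an algorithm with regret $\tOh(\sum_iA_i\sqrt{T\gamma_{i,T}})$ for any fixed network (Thm.~\ref{thm:main}). It applies whenever the theorem of~\cite{xu} does. It needs no separate evaluations of a black box whose feature map is Lipschitz in the intermediate variables. This covers the linear, squared exponential and Mat\'ern ($\nu>1$) kernels, and involves no condition on the spectrum of the kernel.
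\item For arbitrary kernels, we recover the rate of~\cite{xu} without separate evaluations, up to a factor $\sqrt{\log T}$ (Thm.~\ref{thm:general}).
\item We show that in this last setting $\tOh(\sqrt{T\gamma_T})$ is impossible in general (Thm.~\ref{thm:lower}). The best exponent of $\gamma_T$ there lies between $3/4$ and $1$, and we do not determine it.
\end{itemize}

\section{Related work}
For a single black box, GP-UCB has regret $\tOh(\gamma_T\sqrt T)$~\cite{srinivas,chowdhury}, and elimination methods reach $\tOh(\sqrt{T\gamma_T})$~\cite{valko,camilleri,li22}. The latter rate is optimal up to logarithms, for Mat\'ern kernels by~\cite{scarlett} and for all non-constant continuous kernels by Ma and Scarlett~\cite{ma}.

Known functions of black boxes are treated in~\cite{astudillo19,lu,baumgartner}. No black box feeds another in these models, so inputs are never uncertain. Networks of black boxes are studied in~\cite{astudillo21}, with node-wise evaluations in~\cite{buathong}, and with a Bayesian regret bound in~\cite{kudva}. Apart from~\cite{xu}, the closest frequentist results are~\cite{kusakawa,sussex,li24}. Li and Scarlett~\cite{li24} assume that there is no noise. In~\cite{kusakawa,sussex} the noisy output of a stage is itself passed to the next stage, whose input is thus observed exactly. In the model of~\cite{xu} and of this paper, noise affects only the measurements. Tab.~\ref{tab:comparison} summarizes the comparison.

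Uncertain inputs of a single black box are considered in~\cite{oliveira}, where the uncertainty is a random perturbation of the query. The amplification of misspecification is unavoidable for general features~\cite{du,lattimore}, and can be reduced under spectral conditions on the kernel~\cite{maran}. We use a different property: in our problem the misspecification comes from inputs that can be measured again.

Several of our tools are borrowed. Ridge weights combined with robust averaging and elimination come from Camilleri et al.~\cite{camilleri}. We also use multilevel Monte Carlo~\cite{giles}, in its form for functions of a mean~\cite{blanchet}, and the metric median of~\cite{nemirovsky,hsu}. The new step is to measure, for every candidate point, the bias caused by the uncertain inputs, and to show that it is small for half of the candidates. If \emph{all} black boxes can be evaluated separately, this step is unnecessary and known black-box techniques already give the improved rate.

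\begin{table}[htbp]
\centering\small
\caption{Frequentist regret bounds for nested black boxes, without logarithms and network constants. In the second row, $\beta_T$ is the confidence parameter.}
\label{tab:comparison}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|l|c|}
\hline
\textbf{Work}&\textbf{Noise}&\textbf{Inputs of the black boxes}&\textbf{Regret}\\\hline
Li and Scarlett~\cite{li24}&no&observed exactly&$\sqrt{T\gamma_T}$\\\hline
Sussex et al.~\cite{sussex}&yes&observed exactly&$\beta_T^{\rm depth}\sqrt{T\gamma_T}$\\\hline
Xu et al.~\cite{xu}&yes&set through an oracle&$\gamma_T\sqrt T$\\\hline
Thm.~\ref{thm:main}&yes&noisy (Lipschitz features), or oracle&$\sqrt{T\gamma_T}$\\\hline
Thm.~\ref{thm:general}&yes&noisy (any kernel)&$\gamma_T\sqrt T$\\\hline
\end{tabular}
\end{table}

\section{Grey-box modelling}
We use the model of~\cite{xu}, numbering the functions from $1$ to $m$.
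\begin{definition}[Nested function]
Given real-valued functions $\phi_1,\dots,\phi_m$ and $x\in\X\subset\mathbb R^n$, define recursively
\[
s_i(x)=(x,z_1(x),\dots,z_{i-1}(x)),\qquad z_i(x)=\phi_i(s_i(x)),\qquad i\in[m].
\]
The objective is $f=z_m$. The set $[m]$ is partitioned into the indices $\IW$ of known functions and the indices $\IB$ of unknown functions. We write $b=|\IB|\ge1$.
\end{definition}
A function may ignore some of its arguments, so every directed acyclic graph is covered. We also refer to the indices as nodes.

\section{Problem formulation}
Let $x^*$ minimize $f$ over $\X$. The learner chooses $x^1,\dots,x^T\in\X$ sequentially, and its cumulative regret is
\[
R_T=\sum_{t=1}^T\bigl(f(x^t)-f(x^*)\bigr).
\]
The next four assumptions hold throughout. The horizon, the kernels and the constants are known.

\begin{assumption}\label{as:box}
The set $\X$ is compact, and $|z_i(x)|\le C_i$ for all $x\in\X$ and $i\in[m]$.
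\end{assumption}
Let $\mathcal S_i=\X\times\prod_{j<i}[-C_j,C_j]$, and let $\Pi_i$ be the projection onto $[-C_i,C_i]$.

\begin{assumption}\label{as:rkhs}
For $i\in\IB$, $\phi_i$ has norm at most $B_i>0$ in the RKHS $\mathcal H_i$ of a kernel $k_i$ on $\mathcal S_i$ with $k_i(s,s)\le1$.
\end{assumption}
We write $\psi_i(s)=k_i(s,\cdot)$ for the feature map, so that $\phi_i(s)=\langle\phi_i,\psi_i(s)\rangle$.

\begin{assumption}\label{as:lip}
For $i\in[m]$ and $s,s'\in\mathcal S_i$, $|\phi_i(s)-\phi_i(s')|\le L_i\|s-s'\|_1$, where $L_i>0$.
\end{assumption}

\begin{assumption}\label{as:noise}
At step $t$ the learner observes $y_i^t=z_i(x^t)+\xi_i^t$ for $i\in\IB$. The noise variables are i.i.d., centred and $\sigma$-sub-Gaussian.
\end{assumption}

Assumptions~\ref{as:box}--\ref{as:lip} and the noise law are as in~\cite{xu}. In Secs.~\ref{sec:learn}--\ref{sec:analysis} we use one more assumption.

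\begin{assumption}\label{as:access}
Each $i\in\IB$ satisfies at least one of the following conditions.
\begin{itemize}
\item[(K)] $B_i\|\psi_i(x,z)-\psi_i(x,z')\|\le L_i\|z-z'\|_1$ for all $(x,z),(x,z')\in\mathcal S_i$.
\item[(S)] At each step, the learner may also evaluate $\phi_i$ at one point of $\mathcal S_i$ of its choice, with fresh noise of the same law.
\end{itemize}
\end{assumption}

\begin{remark}
The setting of~\cite{xu} is (S) for every $i$. Our algorithm can then be run on the separate evaluations alone. Condition (K) says that the whole RKHS ball, and not only $\phi_i$, is $L_i$-Lipschitz in the intermediate variables. It is void if $k_i$ depends only on $x$. After increasing $L_i$ if necessary, it holds for linear kernels. The same is true of twice continuously differentiable stationary kernels, since $\|\psi(s)-\psi(s')\|^2=2k(0)-2k(s-s')$.
\end{remark}

The maximum information gain, with repeated points allowed, is
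\[
\gamma_{i,T}=\sup_{s^1,\dots,s^T\in\mathcal S_i}\tfrac12\ln\det\bigl(I+(k_i(s^t,s^u))_{t,u\le T}\bigr),\qquad\gamma_T=\sum_{i\in\IB}\gamma_{i,T}.
\]
The determinant equals $\det(I+\sum_t\psi_i(s^t)\otimes\psi_i(s^t))$. Using the regularizer $1+2/T$ of~\cite{xu} changes $\gamma_{i,T}$ by a factor of at most $3$.

To track errors through the network, set $G_{ii}=1$ and $G_{ij}=2L_i\sum_{l=j}^{i-1}G_{lj}$ for $j<i$, and define
\[
A_i=G_{mi},\qquad\kappa_i=\sum_{j\in\IB,\,j\le i}G_{ij},\qquad c_i=B_i+\sigma\kappa_i\quad(\text{the last for }i\in\IB).
\]
Up to a factor of two, the $A_i$ are the sums over paths that appear in~\cite{xu}. Induction on $i$ shows that, for nonnegative numbers $e_i,u_i$,
\begin{equation}\label{eq:prop}
e_i\le2L_i\sum_{j<i}e_j+u_i\ \text{ for all }i\quad\Longrightarrow\quad e_i\le\sum_{j\le i}G_{ij}u_j\ \text{ for all }i.
\end{equation}
Taking $e_i=|z_i(x)-z_i(x')|$ and $u_i=L_i\|x-x'\|_1$ shows that $f$ is Lipschitz with constant $L_f=\sum_{i=1}^mA_iL_i$.

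\begin{definition}[Measured state]
Suppose that $x$ is evaluated $r$ times in a row, with average observations $\bar y_j=z_j(x)+\bar\xi_j$. The measured states $\tilde s_i=(x,\tilde z_1,\dots,\tilde z_{i-1})\in\mathcal S_i$ are given by $\tilde z_j=\Pi_j\bar y_j$ for $j\in\IB$ and $\tilde z_j=\Pi_j\phi_j(\tilde s_j)$ for $j\in\IW$.
\end{definition}
Put $\bar\xi_j=0$ for $j\in\IW$, and let $e_i=|\bar\xi_i|+L_i\|\tilde s_i-s_i(x)\|_1$. Then $|\tilde z_j-z_j(x)|\le e_j$ for all $j$, so \eqref{eq:prop} gives
\begin{equation}\label{eq:measured}
|\bar\xi_i|+L_i\|\tilde s_i-s_i(x)\|_1\le\sum_{j\in\IB,\,j\le i}G_{ij}|\bar\xi_j|.
\end{equation}

\section{Learning of the black-box functions from noisy inputs}\label{sec:learn}
Fix a finite set $U\subset\X$, a sample size $N=2^J\le T$ and an integer $Q\ge1$. Let $\pi$ be the uniform distribution on $U$. For a function $g$ on $U$ with values in a Hilbert space, write $\|g\|_\pi^2=\E_{x\sim\pi}\|g(x)\|^2$.

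This section defines a procedure $\textsc{Estimate}(U,J)$, which evaluates only points of $U$. For $i=1,\dots,m$ in turn, it produces estimates $\hat z_i(x)\in[-C_i,C_i]$ and widths $w_i(x)$ for all $x\in U$. The resulting intervals will be valid at \emph{every} point but narrow only \emph{on average}. When node $i$ is reached, the estimated input $\hat s_i(x)=(x,\hat z_1(x),\dots,\hat z_{i-1}(x))$ is available. In Secs.~\ref{sec:weights} and~\ref{sec:ml} we fix $i\in\IB$ and condition on all earlier data, so that $\hat s_i$ is deterministic.

\subsection{Regression weights}\label{sec:weights}
Let $v(x)=\psi_i(\hat s_i(x))$, $\Sigma=\E_\pi[v\otimes v]$ and $R=(\Sigma+I/N)^{-1}$. Define
\[
a(x,x')=\langle v(x),Rv(x')\rangle,\qquad(Pg)(x)=\E_{x'\sim\pi}[a(x,x')g(x')].
\]
In Gaussian process terms, $Pg$ and $a(x,x)/N$ are the posterior mean and variance when $N$ observations of $g$ are spread evenly over the estimated inputs.

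\begin{lemma}\label{lem:weights}
For every $x\in U$ and every Hilbert-valued function $g$ on $U$:
\begin{itemize}
\item[(i)] $\E_{x'\sim\pi}a(x,x')^2\le a(x,x)$;
\item[(ii)] $\|v(x)-(Pv)(x)\|^2\le a(x,x)/N$;
\item[(iii)] $\|Pg\|_\pi\le\|g\|_\pi$;
\item[(iv)] $\E_{x\sim\pi}a(x,x)\le3\gamma_{i,T}$.
\end{itemize}
\end{lemma}
\begin{proof}
We work in the finite-dimensional span of the $v(x)$. Claim (i) follows from $R\Sigma R\preceq R$. For (ii), note that $v-Pv=(I-\Sigma R)v=Rv/N$ and $R^2\preceq NR$.

For (iii), let $S$ map $h$ to $\langle v(\cdot),h\rangle\in L_2(\pi)$. Then $S^*S=\Sigma$, and $P=SRS^*$ on scalar functions. Thus $P$ is self-adjoint and its nonzero eigenvalues are those of $R\Sigma$, which lie in $[0,1]$. Applying this to each coordinate of $g$ gives (iii).

For (iv), draw $v_1,\dots,v_N$ independently from the law of $v$ under $\pi$. Let $V_t=I+\sum_{u\le t}v_u\otimes v_u$ and $p_t=\langle v_t,V_{t-1}^{-1}v_t\rangle\in[0,1]$. Since $p_t\le\log_2(1+p_t)$, we have $\sum_tp_t\le\log_2\det V_N\le3\gamma_{i,T}$. Operator convexity of the inverse gives $\E V_{t-1}^{-1}\succeq(\E V_{t-1})^{-1}\succeq(I+N\Sigma)^{-1}=R/N$. Hence $\sum_t\E p_t\ge\tr(\Sigma R)=\E_\pi a(x,x)$.
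\end{proof}

\subsection{Multilevel estimation}\label{sec:ml}
For each black box we fix one of the conditions (K), (S) that it satisfies. Under (S), whenever a point $x$ is evaluated on behalf of node $i$, we also query $\phi_i$ at $\hat s_i(x)$. Let $s^\circ(x)$ be the point at which the data for node $i$ are generated. It is the unknown $s_i(x)$ under (K), and $\hat s_i(x)$ under (S). We smooth the output and the feature vector together, by estimating $P\Psi$ for
\[
\Psi(x)=\bigl(\phi_i(s^\circ(x)),\,B_i\psi_i(s^\circ(x))\bigr)\in\mathbb R\oplus\mathcal H_i.
\]
The second component will reveal the bias of the first.

From $r$ steps at $x$ we form an estimate $\tilde\Psi_r$ of $\Psi(x)$. Under (K) it is $(\bar y_i,B_i\psi_i(\tilde s_i))$. Under (S) it is the average of the separate evaluations, paired with $B_iv(x)$. In both cases
\begin{equation}\label{eq:psi}
\E\|\tilde\Psi_r-\Psi(x)\|^2\le\sigma^2\kappa_i^2/r.
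\end{equation}
Under (K) this follows from \eqref{eq:measured}, Minkowski's inequality and $\E\bar\xi_j^2\le\sigma^2/r$. Under (S) it follows from $\kappa_i\ge1$.

Under (K), $\tilde\Psi_r$ is biased. A small bias requires many repetitions of a point, while averaging over $\pi$ requires many points. We therefore combine all repetition counts. For each $l=0,\dots,J$ and $u=1,\dots,N2^{-l}$, draw $X_{l,u}\sim\pi$ independently and evaluate it $2^l$ times. Set $Y_{0,u}=\tilde\Psi_1$. For $l\ge1$ set $Y_{l,u}=\tilde\Psi_{2^l}-\tilde\Psi_{2^{l-1}}$, where the second term uses the first half of these evaluations. A \emph{replicate} is the function
\[
\Theta(x)=\sum_{l=0}^J\frac{2^l}{N}\sum_{u=1}^{N2^{-l}}a(x,X_{l,u})\,Y_{l,u},\qquad x\in U.
\]
It costs $(J+1)N$ steps. Collect $Q$ independent replicates. For each $x$, let $(\hat y(x),\hat g(x))$ be the one among their $Q$ values at $x$ that is the centre of the smallest ball containing more than $Q/2$ of these values.

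\begin{lemma}\label{lem:ml}
For each $x\in U$, with probability at least $1-e^{-Q/8}$,
\[
\|(\hat y(x),\hat g(x))-(P\Psi)(x)\|\le\eta(x):=16c_i\sqrt{(J+1)a(x,x)/N}.
\]
\end{lemma}
\begin{proof}
The means of the levels telescope, so $\E\Theta(x)=\E_{x'\sim\pi}\bigl[a(x,x')\E[\tilde\Psi_N\mid x']\bigr]$. By Cauchy--Schwarz, Lem.~\ref{lem:weights}(i) and \eqref{eq:psi},
\[
\|\E\Theta(x)-(P\Psi)(x)\|^2\le c_i^2a(x,x)/N.
\]
Next, $\E[\|Y_{l,u}\|^2\mid X_{l,u}]\le6c_i^22^{-l}$. For $l\ge1$ this follows from \eqref{eq:psi} and $(1+\sqrt2)^2<6$, and for $l=0$ from \eqref{eq:psi} and $\|\Psi\|\le\sqrt2B_i$. The summands of $\Theta(x)$ are independent, so by Lem.~\ref{lem:weights}(i) each level contributes at most $6c_i^2a(x,x)/N$ to its variance. Hence
\[
\E\|\Theta(x)-(P\Psi)(x)\|^2\le e^2_x:=7(J+1)c_i^2a(x,x)/N.
\]
Call a replicate good if its error at $x$ is at most $2e_x$. This has probability at least $3/4$. By Hoeffding's inequality, more than $Q/2$ replicates are good with probability at least $1-e^{-Q/8}$. In that case the selected ball has radius at most $4e_x$ and contains a good value. Its centre thus has error at most $6e_x\le\eta(x)$.
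\end{proof}

\subsection{Confidence bounds}
The following definition completes $\textsc{Estimate}(U,J)$. Each black box uses fresh data, so the procedure takes $bQ(J+1)N$ steps.
\begin{definition}[Estimates and widths]
For $x\in U$, let
\begin{align*}
\hat z_i(x)&=\Pi_i\phi_i(\hat s_i(x)),&w_i(x)&=L_i\sum_{j<i}w_j(x),&&i\in\IW,\\
\hat z_i(x)&=\Pi_i\hat y(x),&w_i(x)&=L_i\sum_{j<i}w_j(x)+\|\hat g(x)-B_iv(x)\|+\sqrt2\,\eta(x),&&i\in\IB.
\end{align*}
\end{definition}

\begin{lemma}[Valid everywhere, narrow on average]\label{lem:conf}
Let $\Gamma=\sum_{i\in\IB}A_ic_i\sqrt{\gamma_{i,T}}$. With probability at least $1-b|U|e^{-Q/8}$, we have $|\hat z_i(x)-z_i(x)|\le w_i(x)$ for all $i\in[m]$ and $x\in U$, and
\[
\|w_m\|_\pi\le70\,\Gamma\sqrt{(J+1)/N}.
\]
\end{lemma}
\begin{proof}
Work on the event that the bound of Lem.~\ref{lem:ml} holds for all $i\in\IB$ and $x\in U$.

\textbf{Validity.} We use induction on $i$. The induction hypothesis gives $\|\hat s_i(x)-s_i(x)\|_1\le\sum_{j<i}w_j(x)$, and therefore
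\[
|\phi_i(\hat s_i(x))-z_i(x)|\le L_i\sum_{j<i}w_j(x).
\]
Projection does not increase the distance to $z_i(x)$, so this settles $i\in\IW$. For $i\in\IB$, consider the linear functional $(y,g)\mapsto y-\langle\phi_i,g\rangle/B_i$. It has norm at most $\sqrt2$. It vanishes at every $\Psi(x')$, and hence at $(P\Psi)(x)$. Thus
\[
|\hat y(x)-\langle\phi_i,\hat g(x)\rangle/B_i|\le\sqrt2\,\eta(x).
\]
Since $\phi_i(\hat s_i(x))=\langle\phi_i,v(x)\rangle$, we also have
\[
|\langle\phi_i,\hat g(x)\rangle/B_i-\phi_i(\hat s_i(x))|\le\|\hat g(x)-B_iv(x)\|.
\]
Adding the three displays completes the induction.

\textbf{Width.} For $i\in\IB$, write $v^\circ(x)=\psi_i(s^\circ(x))$ and decompose
\[
\hat g-B_iv=(\hat g-B_iPv^\circ)+B_iP(v^\circ-v)+B_i(Pv-v).
\]
The first term has norm at most $\eta$ pointwise. The second vanishes under (S). Under (K), validity gives $B_i\|v^\circ(x)-v(x)\|\le L_i\sum_{j<i}w_j(x)$, and Lem.~\ref{lem:weights}(iii) yields
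\[
\|B_iP(v^\circ-v)\|_\pi\le L_i\sum_{j<i}\|w_j\|_\pi.
\]
This is the step at which a pointwise bound would lose a factor $\sqrt{\gamma_{i,T}}$. The third term is bounded by Lem.~\ref{lem:weights}(ii). Using Lem.~\ref{lem:weights}(iv), $B_i\le c_i$ and $\sqrt3\,(16(1+\sqrt2)+1)<70$, we obtain
\[
\|w_i\|_\pi\le2L_i\sum_{j<i}\|w_j\|_\pi+70c_i\sqrt{(J+1)\gamma_{i,T}/N}.
\]
For $i\in\IW$ the same inequality holds without the last term. Now apply \eqref{eq:prop}.
\end{proof}

\section{Algorithm}
Let $\X_0$ be a maximal $1/(TL_f)$-separated subset of $\X$ in $\|\cdot\|_1$. A volume comparison gives $|\X_0|\le(1+2TL_f\operatorname{diam}\X)^n$. For $\delta\in(0,1)$, set
\begin{equation}\label{eq:param}
\ell=\lfloor\log_2T\rfloor+1,\quad H=\lfloor\log_2|\X_0|\rfloor+1,\quad Q=\Bigl\lceil8\ln\frac{2b\ell|\X_0|}{\delta}\Bigr\rceil,\quad W=b\ell HQ.
\end{equation}
The widths are computed from data, so the learner can see which intervals are narrow. Alg.~\ref{alg:main} keeps the narrower half and starts again on the other half. After at most $H$ rounds every candidate has a narrow interval, and the clearly suboptimal candidates are discarded.

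\begin{algorithm}[htbp]
\caption{Grey-box elimination with measured bias}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$J=0,\dots,\ell-1$ (stop as soon as $T$ steps have been made)}
\STATE $U\leftarrow\X_J$.
\WHILE{$U\ne\emptyset$}
\STATE Run $\textsc{Estimate}(U,J)$.
\STATE For the $\lceil|U|/2\rceil$ points $x\in U$ with the smallest $w_m(x)$, record $\hat f(x)=\hat z_m(x)$ and $w(x)=w_m(x)$. Remove these points from $U$.
\ENDWHILE
\STATE $\X_{J+1}\leftarrow\{x\in\X_J:\hat f(x)-w(x)\le\min_{x'\in\X_J}(\hat f(x')+w(x'))\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
All elements of $\mathcal H_i$ that occur are finite combinations of feature vectors, so only kernel evaluations are needed. The information gains need not be known. The running time is polynomial in $T$, $m$ and $|\X_0|$, and thus exponential in $n$ in general.
\end{remark}

\section{Analysis}\label{sec:analysis}
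Phase $J$ takes between $2^J$ and $W2^J$ steps. The $\ell$ phases therefore cover the horizon, and in the analysis we let all of them run to completion. We first bound the regret of a single step.

\begin{lemma}\label{lem:inst}
Under Assumptions~\ref{as:box}--\ref{as:access}, with probability at least $1-\delta$, every step $t$ after phase $0$ satisfies
\[
f(x^t)-f(x^*)\le800\,\Gamma\sqrt{\ell W/t}+1/T.
\]
\end{lemma}
\begin{proof}
In the $h$-th call of a phase, $|U|\le2^{1-h}|\X_0|$. Apply Lem.~\ref{lem:conf} to each call, conditionally on the past. All its conclusions hold except with probability $2\ell b|\X_0|e^{-Q/8}\le\delta$.

Suppose that $x$ is recorded in phase $J$. At least half of the current set $U$ has width at least $w(x)$. Hence
\[
w(x)\le\sqrt2\,\|w_m\|_\pi\le\epsilon_J:=100\,\Gamma\sqrt{\ell2^{-J}}.
\]
Let $x_0$ minimize $f$ over $\X_0$, so that $f(x_0)\le f(x^*)+1/T$. The intervals are valid, so $x_0$ is never discarded. For $x\in\X_{J+1}$, the elimination rule then gives
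\[
f(x)\le\hat f(x)+w(x)\le\hat f(x_0)+w(x_0)+2w(x)\le f(x_0)+4\epsilon_J.
\]
If step $t$ lies in phase $J\ge1$, then $x^t\in\X_J$ and $t\le W2^{J+1}$. It follows that $f(x^t)-f(x_0)\le4\epsilon_{J-1}\le800\,\Gamma\sqrt{\ell W/t}$.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:box}--\ref{as:access}, with probability at least $1-\delta$, Alg.~\ref{alg:main} satisfies
\[
R_T\le1600\sqrt{\ell W}\sum_{i\in\IB}A_i(B_i+\sigma\kappa_i)\sqrt{T\gamma_{i,T}}+2C_mW+1,
\]
with $\ell$ and $W$ as in \eqref{eq:param}. In particular, for a fixed network and fixed $\delta$,
\[
R_T=\Oh\Bigl(\log^2T\sum_{i\in\IB}A_i\sqrt{T\gamma_{i,T}}+\log^3T\Bigr).
\]
\end{theorem}
\begin{proof}
Phase $0$ has at most $W$ steps, each with regret at most $2C_m$. For the other steps, sum the bound of Lem.~\ref{lem:inst} using $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. The last claim holds because $\ell$, $H$ and $Q$ are $\Oh(\log T)$.
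\end{proof}

The best sample point has error at most $R_T/T$. Its convergence rate thus improves from $\Oh(\gamma_T/\sqrt T)$ to $\tOh(\sqrt{\gamma_T/T})$.

The dependence on $T$ and $\gamma_T$ cannot be improved beyond logarithms, even for $m=1$. For every non-constant continuous kernel on a compact subset of $\mathbb R^n$, with Gaussian noise, the minimax expected regret over an RKHS ball is $\Omega(\sqrt{T\gamma_T/\log T})$~\cite{ma}. When the feature map is Lipschitz, the whole ball satisfies our assumptions.

Tab.~\ref{tab:rates} inserts the information gain bounds of~\cite{srinivas,vakili,janz}. For Mat\'ern kernels the gain is polynomial in $T$, and the regret is sublinear in every dimension. For linear kernels, and for squared exponential kernels with $d\le3$, our logarithmic factors absorb the gain, and only the removal of the oracle remains.

\begin{table}[htbp]
\centering\small
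\caption{Regret for a fixed network whose black boxes have at most $d$ inputs. The last column needs no separate evaluations, provided $\nu>1$ in the Mat\'ern case.}
\label{tab:rates}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Kernel}&$\gamma_T$&\textbf{Xu et al.~\cite{xu}}&\textbf{Thm.~\ref{thm:main}}\\\hline
Linear&$\Oh(\log T)$&$\Oh(\sqrt T\log T)$&$\Oh(\sqrt T\log^{5/2}T)$\\\hline
Squared exponential&$\Oh(\log^{d+1}T)$&$\Oh(\sqrt T\log^{d+1}T)$&$\Oh(\sqrt T\log^{(d+5)/2}T)$\\\hline
Mat\'ern&$\tOh(T^{\frac d{2\nu+d}})$&$\tOh(T^{\frac{2\nu+3d}{4\nu+2d}})$&$\tOh(T^{\frac{\nu+d}{2\nu+d}})$\\\hline
\end{tabular}
\end{table}

\section{Extension to Arbitrary Kernels}
We now drop Assumption~\ref{as:access}. We keep the optimistic auxiliary problem of~\cite{xu} and make two changes. The confidence bands are tightened by Lipschitz envelopes, as in~\cite{li24}. Each point is repeated until it is informative for some black box, in the spirit of~\cite{calandriello}.

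Each $i\in\IB$ keeps a list $\mathcal D_i$ of triples $(s,y,r)$, initially empty. With sums taken over this list, let
\begin{gather*}
V_i=I+\sum r\,\psi_i(s)\otimes\psi_i(s),\qquad\mu_i=V_i^{-1}\sum ry\,\psi_i(s),\\
\sigma_i^2(s)=\langle\psi_i(s),V_i^{-1}\psi_i(s)\rangle,\qquad\beta_i=B_i+\kappa_i\zeta\sqrt{|\mathcal D_i|},\qquad\zeta=\sigma\sqrt{2\ln(2bT^2/\delta)}.
\end{gather*}
\begin{definition}[Plausible pair]
A pair $(x,\bar z)\in\X\times\prod_i[-C_i,C_i]$, with $\bar s_i=(x,\bar z_1,\dots,\bar z_{i-1})$, is plausible if $\bar z_i=\phi_i(\bar s_i)$ for $i\in\IW$, and
\[
|\bar z_i-\mu_i(s)|\le\beta_i\sigma_i(s)+L_i\|\bar s_i-s\|_1\qquad\text{for all }i\in\IB,\ s\in\mathcal S_i.
\]
\end{definition}
The plausible pairs form a compact set. If it is empty, Alg.~\ref{alg:general} chooses $x$ arbitrarily.

\begin{algorithm}[htbp]
\caption{Grey-box optimism with repeated evaluations}\label{alg:general}
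\begin{algorithmic}[1]
\FOR{episodes $1,2,\dots$ (stop as soon as $T$ steps have been made)}
\STATE Choose a plausible pair $(x,\bar z)$ with the smallest $\bar z_m$.
\STATE Evaluate $x$ repeatedly. After the $r$-th evaluation, compute $\bar y_i$ and $\tilde s_i$ from these $r$ evaluations. Stop when $r\sigma_i^2(\tilde s_i)>1$ for some $i\in\IB$.
\STATE Append $(\tilde s_i,\bar y_i,r)$ to $\mathcal D_i$ for each such $i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:general}
Under Assumptions~\ref{as:box}--\ref{as:noise}, with probability at least $1-\delta$, Alg.~\ref{alg:general} satisfies
\[
R_T\le\Gamma'\sqrt{2T(1+3\gamma_T)},\qquad\Gamma'=2\sum_{i\in\IB}A_i\Bigl(B_i+\kappa_i\zeta\bigl(1+\sqrt{3\gamma_{i,T}}\bigr)\Bigr).
\]
For a fixed network and fixed $\delta$, this is $\Oh((1+\gamma_T)\sqrt{T\log T})$.
\end{theorem}
\begin{proof}
Each triple added to $\mathcal D_i$ multiplies $\det V_i$ by $1+r\sigma_i^2(\tilde s_i)>2$, and the weights $r$ sum to at most $T$. Hence $|\mathcal D_i|\le\log_2\det V_i\le3\gamma_{i,T}$, and there are at most $1+3\gamma_T$ episodes.

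With probability at least $1-\delta$, we have $|\bar\xi_i|\le\zeta/\sqrt r$ for every $i\in\IB$, every $r$ and every block of $r$ consecutive steps. Work on this event. By \eqref{eq:measured}, every stored triple satisfies $r(y-\phi_i(s))^2\le\kappa_i^2\zeta^2$. Moreover,
\[
\mu_i-\phi_i=V_i^{-1}\Bigl(\sum r(y-\phi_i(s))\psi_i(s)-\phi_i\Bigr).
\]
For $s'\in\mathcal S_i$ and $h=V_i^{-1}\psi_i(s')$, we have $\|h\|^2+\sum r\langle h,\psi_i(s)\rangle^2=\sigma_i^2(s')$. Cauchy--Schwarz therefore gives $|\mu_i(s')-\phi_i(s')|\le\beta_i\sigma_i(s')$. By Assumption~\ref{as:lip}, $(x^*,z(x^*))$ is then plausible, so $\bar z_m\le f(x^*)$ in every episode.

Suppose that the stopping test fails after the $r$-th evaluation of an episode. For $i\in\IB$, plausibility with $s=\tilde s_i$ and \eqref{eq:measured} give
\begin{align*}
|\bar z_i-z_i(x)|&\le|\bar z_i-\mu_i(\tilde s_i)|+|\mu_i(\tilde s_i)-\phi_i(\tilde s_i)|+|\phi_i(\tilde s_i)-z_i(x)|\\
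&\le2\beta_i\sigma_i(\tilde s_i)+L_i\|\bar s_i-s_i(x)\|_1+2L_i\|\tilde s_i-s_i(x)\|_1\\
&\le L_i\sum_{j<i}|\bar z_j-z_j(x)|+2(\beta_i+\kappa_i\zeta)/\sqrt r.
\end{align*}
For $i\in\IW$ the final bound holds without its last term. By \eqref{eq:prop}, $f(x)-f(x^*)\le z_m(x)-\bar z_m\le\Gamma'/\sqrt r$.

The test always fails at $r=1$, because $\sigma_i\le1$. In an episode of length $r_e$ we can thus take $r=\max\{1,r_e-1\}\ge r_e/2$, and the episode has regret at most $\Gamma'\sqrt{2r_e}$. Summing over the episodes with Cauchy--Schwarz finishes the proof.
\end{proof}

\section{Discussion on the Kernel Condition}
The loss in Thm.~\ref{thm:general} is, at least in part, inherent.

\begin{theorem}\label{thm:lower}
For every $\varepsilon>0$ and infinitely many $T$, there are a finite set $\X\subset\mathbb R^n$ and continuous kernels $k_1,\dots,k_m$ with
\[
n,m\le T^\varepsilon,\qquad|\X|=T^{3/2},\qquad\gamma_T\le T^{1/2+\varepsilon},
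\]
such that the following holds. For every algorithm that makes no separate evaluations, there are functions satisfying Assumptions~\ref{as:box}--\ref{as:noise}, with $\IB=[m]$, $B_i=C_i=1$, $L_i=1/m$ and standard Gaussian noise, for which $R_T\ge T^{7/8-\varepsilon}$ with probability at least $1/2$.
\end{theorem}

The kernels here depend on $T$. Since $L_i=1/m$, all $A_i$ and $\kappa_i$ are at most $e^2$. If separate evaluations were allowed, Thm.~\ref{thm:main} would therefore give regret $\Oh(T^{3/4+2\varepsilon})$ on the same instances. Without them, no bound of the form $\mathrm{poly}(n,m,\log T)\,\gamma_T^{\,a}\sqrt T$ with $a<3/4$ holds for all kernels.

We hide the minimizer among nearly orthogonal points, as in~\cite{du,lattimore}. A low-dimensional function with a deep minimum at $x^*$ has small side lobes elsewhere, and these would reveal $x^*$. The last node cancels them exactly, using a message from the previous layer. The message is encrypted with a random pad, as in private protocols for sums~\cite{feige}. The pad is selected by table-based hashing~\cite{siegel}. To learn about $x^*$, the algorithm must find two points that use the same pad.

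\subsection{Construction}
Fix an even integer $p\ge5/\varepsilon$. Throughout, $n$ is sufficiently large and $o(1)$ refers to $n\to\infty$. Set
\[
D=n^p,\qquad T=D^2,\qquad q=20\sqrt D/n,\qquad\tau=4\sqrt{n\ln D}<n.
\]
We call the elements of $[20]\times[D]$ \emph{cells}, arranged in $20$ rows.

\begin{lemma}\label{lem:design}
There are a set $\X\subset\{\pm1\}^n$ of size $D^3$ and, for each $x\in\X$, a set $\mathcal C(x)$ with one cell from each row, such that:
\begin{itemize}
\item[(a)] $|\langle x,x'\rangle|\le\tau$ for $x\ne x'$;
\item[(b)] $|\mathcal C(x)\cap\mathcal C(x')|<10$ for $x\ne x'$;
\item[(c)] for every set $Z$ of at most $q$ cells, fewer than $q$ points $x$ have $|\mathcal C(x)\cap Z|\ge10$.
\end{itemize}
\end{lemma}
\begin{proof}
Draw $D^3$ points and all their cells independently and uniformly. By Hoeffding's inequality, (a) fails for some pair of draws with probability at most $2D^6D^{-8}$. Otherwise the points are also distinct. Property (b) fails with probability at most $2^{20}D^6D^{-10}$. For (c), take a union bound over $q$ cells and $q$ points. Since $q\le\sqrt D$, the failure probability is at most $(20D\cdot D^3\cdot2^{20}(q/D)^{10})^q\le(20\cdot2^{20}/D)^q$. All three bounds are $o(1)$.
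\end{proof}

Identify $\Z_n$ with $\{0,\dots,n-1\}$, and write $\oplus,\ominus$ for coordinatewise operations modulo $n$. An instance is specified by a point $x^*\in\X$, a vector $\theta_c\in\Z_n^p$ for each cell $c$, and a pad $\omega_\rho\in\Z_n^n$ for each $\rho\in\Z_n^p$. Define
\[
\rho(x)=\bigoplus_{c\in\mathcal C(x)}\theta_c,\qquad h(x)=(\mathbf 1\{x_j\ne x_j^*\})_{j\in[n]},\qquad g(x)=h(x)\oplus\omega_{\rho(x)}.
\]
We use the scales
\[
\lambda_1=D^{-3/4}n^{-3},\qquad\lambda_2=D^{-3/4}n^{-6},\qquad\lambda_3=D^{-3/4}n^{-8},\qquad\Delta=\lambda_3(n/\tau)^p.
\]
Since $(n/\tau)^p=\sqrt D\,(16\ln D)^{-p/2}$, we have $D^{-1/4}n^{-9}\le\Delta\le D^{-1/4}n^{-8}$.

The network has $m=20p+n+1$ nodes in three layers. The first layer outputs the $20p$ coordinates of $(\lambda_1\theta_c)_{c\in\mathcal C(x)}$. The second outputs the $n$ coordinates of $\lambda_2g(x)$. The last node outputs
\begin{equation}\label{eq:last}
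f(x)=-\Delta\Bigl(\frac{\langle x,x^*\rangle}{n}\Bigr)^p+\lambda_3F\Bigl(\bigoplus_jg_j(x)\ominus\bigoplus_j\omega_{\rho(x),j}\Bigr),
\end{equation}
where $F(w)=((n-2w)/\tau)^p\,\mathbf 1\{|n-2w|\le\tau\}$. The argument of $F$ is the Hamming distance $w<n$ between $x$ and $x^*$, and $n-2w=\langle x,x^*\rangle$. By (a), the two terms cancel unless $x=x^*$, and $F(0)=0$. Hence
\[
f(x)=-\Delta\,\mathbf 1\{x=x^*\}.
\]

\begin{lemma}\label{lem:realize}
There are continuous kernels, independent of $(x^*,\theta,\omega)$ and with $\gamma_T\le n^2D$, for which these outputs are produced by functions satisfying Assumptions~\ref{as:box}--\ref{as:lip} with $B_i=C_i=1$ and $L_i=1/m$.
\end{lemma}
\begin{proof}
Each node ignores the other nodes of its own layer. It divides its inputs from earlier layers by their scale, $\lambda_1$ or $\lambda_2$, rounds them to the nearest integers and reduces them modulo $n$. Let $\alpha(s)\in[0,1]$ be one minus twice the largest rounding error, with $\alpha=1$ in the first layer.

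A \emph{table} is a function $\alpha(s)t(K(s))$, where the key $K(s)$ is a fixed function of $x$ and the rounded inputs, and the entries $t(\cdot)$ depend on the instance. It is linear in the feature vector $\alpha(s)\mathbf e_{K(s)}$, where $\mathbf e_K$ is a standard basis vector. This feature vector has norm at most one. It is continuous, because $\alpha$ vanishes wherever rounding is ambiguous. We need the following tables.
\begin{itemize}
\item A node of the first layer has a cell of one row as its key. There are $D$ entries, each at most $n\lambda_1$.
\item Node $j$ of the second layer has key $(x_j,\rho)$. There are $2D$ entries, each at most $n\lambda_2$.
\item The second term of \eqref{eq:last} has key $(\rho,\bigoplus_jg_j)$. There are $nD$ entries, each at most $\lambda_3$.
\end{itemize}
The first term of \eqref{eq:last} is linear in the unit vector $x^{\otimes p}/n^{p/2}\in\mathbb R^D$, with a coefficient of norm $\Delta$. For the last node, concatenate its two feature vectors and divide by $\sqrt2$.

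The RKHS norms in the three layers are at most $n\lambda_1\sqrt D$, $n\lambda_2\sqrt{2D}$ and $(2\Delta^2+2nD\lambda_3^2)^{1/2}$. All are at most $1/m$, so also $|\phi_i|\le1/m$. For fixed $x$, the Lipschitz constants in the second and third layers are at most $2n\lambda_2/\lambda_1$ and $2\lambda_3/\lambda_2$. This holds on each rounding cell, and hence everywhere by continuity. Both numbers equal $2n^{-2}\le1/m$. If $s$ and $s'$ have different $x$-components, then $\|s-s'\|_1\ge2$, and the Lipschitz bound follows from $|\phi_i|\le1/m$.

The feature dimensions sum to at most $4nD$. Therefore $\gamma_T\le2nD\ln(1+T)\le n^2D$.
\end{proof}

\subsection{The minimizer is not found}
Fix an algorithm. We compare two experiments. In both, $\theta$ is uniformly random and the last node returns pure noise. Under $\PP_1$, the pads are independent and uniform and $g$ is as above. Under $\PP_0$, the vectors $g(x)$, $x\in\X$, are instead independent, uniform on $\Z_n^n$ and independent of $\theta$.

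The law $\PP_0$ does not involve $x^*$. We can therefore choose $x^*$ so that it is evaluated with $\PP_0$-probability at most $T/|\X|=1/D$.

Say that $x$ and $x'$ \emph{collide} if $x\ne x'$ and $\rho(x)=\rho(x')$. Let $N_t$ be the number of steps $u<t$ for which $x^u$ and $x^t$ collide.

\begin{lemma}\label{lem:collisions}
With $\PP_0$-probability $1-o(1)$, $\sum_{t\le T}N_t\le nT^2/D$.
\end{lemma}
\begin{proof}
Under $\PP_0$ only the first layer depends on $\theta$, so the other layers can be treated as internal randomness of the algorithm. Each step yields one noisy observation of $\lambda_1\theta_c$ for each of $20$ cells. Give the algorithm in advance the first $T_0=nD^{3/2}$ observations of every cell. When it needs a further observation of $c$, \emph{open} the cell by disclosing $\theta_c$. Later observations of $c$ can then be simulated. At most $20T/T_0=q$ cells are opened, and we open them one at a time.

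With probability at least $1-40pDe^{-n/2}$, for every cell, each coordinate of the sum $S_c$ of its advance observations is at most $\sqrt{nT_0}+T_0n\lambda_1$ in absolute value. Condition on advance observations with this property. Up to an additive constant, the log-likelihood of $\theta_c=\vartheta$ is $\lambda_1\langle\vartheta,S_c\rangle-T_0\lambda_1^2\|\vartheta\|^2/2$. Since $T_0\lambda_1^2=n^{-5}$, its absolute value is at most $p(n^{-1}+2n^{-3})=o(1)$. The $\theta_c$ are thus conditionally independent, and each takes any given value with probability at most $2/D$. At all later times, the unopened cells retain this product law.

Call a pair of distinct points \emph{exposed} once all cells of $\mathcal C(x)\triangle\mathcal C(x')$ are open. By (b), both points then have at least $10$ open cells. By (c), fewer than $q^2$ pairs are ever exposed. The pairs exposed by opening $c$ are determined before $\theta_c$ is seen, and each collides for exactly one value of $\theta_c$. The expected number of exposed pairs that collide is therefore at most $2q^2/D=o(1)$.

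Given the whole history, a pair that is not exposed collides with probability at most $2/D$. Such pairs contribute at most $\binom T2\cdot2/D\le T^2/D$ to the expectation of $\sum_tN_t$. Markov's inequality completes the proof.
\end{proof}

Let $\mathcal F_t$ be generated by $\theta$, the algorithm's random seed and the observations before step $t$. Let $\mathrm{KL}_t$ be the Kullback--Leibler divergence of the conditional law of the $t$-th observation given $\mathcal F_t$ under $\PP_0$, relative to that under $\PP_1$. It is $\mathcal F_t$-measurable.

\begin{lemma}\label{lem:kl}
With $\PP_0$-probability $1-o(1)$, $\sum_{t\le T}\mathrm{KL}_t\le1/n$.
\end{lemma}
\begin{proof}
Given $\mathcal F_t$, the observations of the first and last layers have the same law in both experiments and are independent of the second layer. Only the second layer therefore matters. Denote its observations by $y^u=\lambda_2g(x^u)+\xi^u$, and put $\epsilon=\lambda_2n^{5/2}=o(1)$.

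\textbf{Step 1: the posteriors.} Let $\pi_t^0$ and $\pi_t^1$ be the conditional laws of $g(x^t)$ given $\mathcal F_t$. The prior is uniform in both experiments. Under $\PP_0$, only earlier evaluations of $x^t$ are informative. Under $\PP_1$, the $N_t$ colliding steps are informative too. Bayes' rule gives $\pi_t^1(g)\propto\pi_t^0(g)e^{\Lambda_t(g)}$ for $g\in\Z_n^n$, where
\[
\Lambda_t(g)=\sum_u\bigl(\lambda_2\langle y^u,g^u\rangle-\tfrac12\lambda_2^2\|g^u\|^2\bigr),\qquad g^u=g\ominus h(x^t)\oplus h(x^u),
\]
and the sum runs over the colliding steps $u<t$.

Fix a point $x$ in place of $x^t$, a coordinate $j$ and a value $g_j$. Over the steps $u$ that collide with $x$, the terms $\xi_j^ug_j^u$ are conditionally $n$-sub-Gaussian martingale differences. The sum of the first $N$ of them exceeds $n\sqrt{nN}$ in absolute value with probability at most $2e^{-n/2}$. There are at most $D^3n^2T$ choices of $(x,j,g_j,N)$, so with probability $1-o(1)$ none of these events occurs. The noise then contributes at most $\epsilon\sqrt{N_t}$ to $|\Lambda_t(g)|$. The rest of each summand is at most $\lambda_2^2n^3\le\epsilon^2$ in absolute value. Thus $\|\Lambda_t\|_\infty\le\epsilon\sqrt{N_t}+\epsilon^2N_t$. Since $\pi_t^1\ge e^{-2\|\Lambda_t\|_\infty}\pi_t^0$, we get, for all $t$,
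\begin{equation}\label{eq:post}
\|\pi_t^0-\pi_t^1\|_1\le\min\{2,4\|\Lambda_t\|_\infty\}\le8\epsilon\sqrt{N_t}.
\end{equation}

\textbf{Step 2: the observations.} Subtract from $y^t$ the mean of $\lambda_2g$ under $\pi_t^1$. Its two conditional densities $M^0,M^1$ are then mixtures of $\mathcal N(\mu_g,I)$ with weights $\pi_t^0,\pi_t^1$. Here $\|\mu_g\|\le\lambda_2n^{3/2}\le\epsilon$ and $\sum_g\pi_t^1(g)\mu_g=0$. Jensen's inequality gives $M^1\ge e^{-\epsilon^2/2}\varphi$, where $\varphi$ is the standard Gaussian density. The numbers $d_g=\pi_t^0(g)-\pi_t^1(g)$ sum to zero, so
\[
\mathrm{KL}_t\le\int\frac{(M^0-M^1)^2}{M^1}\le e^{\epsilon^2/2}\sum_{g,g'}d_gd_{g'}\bigl(e^{\langle\mu_g,\mu_{g'}\rangle}-1\bigr)\le2\epsilon^2\|\pi_t^0-\pi_t^1\|_1^2.
\]
Combine this with \eqref{eq:post}, Lem.~\ref{lem:collisions} and $\epsilon^4=D^{-3}n^{-14}$. With probability $1-o(1)$,
\[
\sum_t\mathrm{KL}_t\le128\epsilon^4nT^2/D=128n^{-13}\le1/n.\qedhere
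\]
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:lower}]
Stop both experiments just before the first step $t$ at which $\sum_{u\le t}\mathrm{KL}_u>1/n$. By the chain rule, the stopped experiments have divergence at most $1/n$. By Pinsker's inequality, their total variation distance is $o(1)$. Under $\PP_0$, with probability $1-o(1)$, there is no stop and $x^*$ is never evaluated. The same therefore holds under $\PP_1$.

Since $f$ vanishes away from $x^*$, the true network with random $(\theta,\omega)$ produces the same observations as $\PP_1$ until $x^*$ is evaluated. Hence there is a fixed $(\theta,\omega)$ for which, with probability at least $1/2$, the algorithm never evaluates $x^*$. On this event,
\[
R_T=T\Delta\ge D^{7/4}n^{-9}=T^{7/8}n^{-9}.
\]
Finally, $n=T^{1/(2p)}$ and $p\ge5/\varepsilon$ give $n^9\le T^\varepsilon$. This also gives $n,m\le T^\varepsilon$ and, by Lem.~\ref{lem:realize}, $\gamma_T\le T^{1/2+\varepsilon}$.
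\end{proof}

\section{Conclusion}
We have shown that nested grey-box functions can be optimized with regret $\tOh(\sqrt{T\gamma_T})$, the optimal black-box rate, at every fixed depth. For kernels with Lipschitz feature maps, noisy measurements of the running system suffice. For arbitrary kernels they suffice for $\tOh(\gamma_T\sqrt T)$, while separate evaluations can give a polynomial advantage. Two questions remain open: the exact exponent of $\gamma_T$ for arbitrary kernels, which lies in $[3/4,1]$, and whether Thm.~\ref{thm:main} extends to the constrained problem of~\cite{xu}.

\end{document}
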